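# Tight bounds on the first threshold layer for monotone classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first layer of a feed-forward neural network limits what all later layers can compute. We study its size for monotone problems, where increasing the intensities of a recognized input keeps it recognized. Inputs are uniformly distributed and have $k$ terms with $n$ levels each. The recognized inputs form a union of taxicab balls of integer radius $\beta=bn$. The first layer consists of threshold units, and the later layers are arbitrary. For large $k$, $b\le k/\ln^2k$ and an error $\varepsilon\ge1/k$ bounded away from $1/2$, we prove that the worst-case number of first layer units is

$$\Theta\big(k\min\{n,\Gamma/\varepsilon\}\big),\qquad \Gamma=\min\{k^{1/2},\ k^{5/12}b^{-1/3},\ k^{1/2}b^{-1/2}\}.$$

In this range, the result answers a question of Grillo. For the same $k$ and $\varepsilon$, monotone classification on $[0,1]^k$ takes $\Theta(k^{3/2}/\varepsilon)$ first layer threshold units. The upper bounds use a first layer that does not depend on the function being approximated.

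**Keywords** Neural networks · Threshold units · Monotone functions · Computational learning theory

**Mathematics Subject Classification (2020)** 68T07 · 68Q17 · 60C05

## 1 Introduction

A basic task in the theory of neural networks is to relate the structure of a classification problem to the architecture that it needs. The first layer has a special role in this task. If it gives the same response to two inputs, no amount of depth can tell them apart.

Grillo [6] called the number of first layer units the *base* of a network. He studied it on a grid of $k$-dimensional inputs with $n$ intensity levels. His problems are *$\beta$-regular*: each category is a union of taxicab balls of radius at least $\beta$, and the other inputs receive a null category. He obtained a base of order $k$ for fixed $n$ and $\beta$ and unboundedly many categories, with the general upper bound $kn$. He then asked how the base changes if higher intensity is assumed to favor recognition. He also asked for tight bounds when $\beta$ grows with $k$. We formalize the intensity hypothesis as monotonicity, and we let both $n$ and $\beta$ vary with $k$.

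Earlier results leave a large gap for this problem. A monotone function on the cube is approximated within error $\varepsilon$ by dividing each axis into $O(k/\varepsilon)$ equal intervals, as in the work of Kunsch [14] and of Harms and Yoshida [8]. This gives a base $O(k^2/\varepsilon)$. In the other direction, Kong et al. [13] bound the accuracy of deep threshold networks in terms of their first layer, by restricting them to a line. Mikulincer and Reichman [16] bound the first layer of interpolating networks with nonnegative weights. Lower bounds on the width for robust memorization [2, 10] do not exceed the input dimension. We know of no earlier superlinear bound on the base for monotone classification with fixed error and arbitrary weights.

Our main result is the following. Put $b=\beta/n$ and

$$\Gamma=\min\{k^{1/2},\ k^{5/12}b^{-1/3},\ k^{1/2}b^{-1/2}\},\tag{1}$$

with $\Gamma=k^{1/2}$ if $b=0$. Fix $\varepsilon_1<1/2$, let $k$ be large, and suppose that $b\le k/\ln^2k$ and $1/k\le\varepsilon\le\varepsilon_1$. Then, for every $n\ge2$, approximating monotone $\beta$-regular functions within error $\varepsilon$ takes

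$$\Theta\big(k\min\{n,\Gamma/\varepsilon\}\big)$$

first layer threshold units in the worst case. The constants depend only on $\varepsilon_1$. For fixed error and $n\ge\sqrt k$, there are three regimes.

| Relative radius | Order of the base |
|---|---|
| $0\le b\le k^{-1/4}$ | $k^{3/2}$ |
| $k^{-1/4}\le b\le k^{1/2}$ | $k^{17/12}b^{-1/3}$ |
| $k^{1/2}\le b\le k/\ln^2k$ | $k^{3/2}b^{-1/2}$ |

Within the stated range, the result has three consequences.

1. Intensity levels beyond $\Gamma/\varepsilon$ cost nothing in order of magnitude. Even so, the base is superlinear in $k$ whenever $n$ and $k$ both tend to infinity.
2. In the worst case, adapting the first layer to the function saves only a constant factor. A fixed layer whose units read one input term each is already optimal.
3. A base $o(k\min\{n,\Gamma\})$ has worst-case error $1/2-o(1)$, whatever the depth.

A second contribution concerns the continuous cube. We show that $O(\sqrt k/\varepsilon)$ unequal intervals per axis suffice for every monotone function, in place of $O(k/\varepsilon)$. For $k$ and $\varepsilon$ as above, arbitrary hyperplanes cannot reduce the total number of cuts by more than a constant factor.

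The hard functions are random unions of balls. They are inspired by Talagrand's random monotone formulas [21], whose noise sensitivity was studied by Mossel and O'Donnell [17]. We choose the radii so that a max-stable field appears [7]. The upper bound combines Talagrand's isoperimetric inequality [20] with an estimate for the taxicab distance to a monotone set. That estimate produces the exponent $17/12$.

Section 2 presents the classification problems and constructs the hard functions. Section 3 gives the lemmas about networks. Section 4 proves the theorems, and Section 5 discusses their scope.

## 2 A model for monotone learning tasks

Let $A=\{0,\dots,n-1\}$ with $n\ge2$, let $S=A^k$, and let $\mu$ be the uniform distribution on $S$. The taxicab distance is $d_1(x,y)=\sum_i|x_i-y_i|$. Balls are closed subsets of $S$ with centers in $S$. Since distances are integers, we take $\beta\ge0$ to be an integer. Vectors are compared term by term, $e_i$ is the $i$-th unit vector, and $a_+=\max\{a,0\}$. The letter $C$ denotes absolute constants, which may change between occurrences.

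**Definition 1** An algorithm *approximates* a function $f$ on $S$ *within error* $\varepsilon$ if its output differs from $f$ on a set of measure at most $\varepsilon$.

Suppose that raising intensities preserves every non-null category. Then all non-null inputs have the category of $(n-1,\dots,n-1)$. We write $1$ for this category and $0$ for the null category.

**Definition 2** Let $f:S\to\{0,1\}$ and $U=f^{-1}(1)$. We call $f$ and $U$ *monotone* if $x\in U$ and $y\ge x$ imply $y\in U$. We call them *$\beta$-regular* if $U$ is a union of balls of radius at least $\beta$.

We use the notation

$$D(c,x)=\sum_i(c_i-x_i)_+,\qquad K(c,r)=\{x\in S:D(c,x)\le r\}.$$

We also put $t=\sqrt k/b$, with $t=\infty$ if $b=0$. Then (1) becomes

$$\Gamma^2=\sqrt k\,\min\{\sqrt k,\ t^{2/3},\ t\}.\tag{2}$$

**Lemma 1** *Every union of sets $K(c,r_c)$, with $c\in S$ and real $r_c\ge\beta$, is monotone and $\beta$-regular. Every monotone $\beta$-regular set is a union of sets $K(c,\beta)$.*

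*Proof* The set $K(c,r)$ is monotone. For $c'\ge c$ we have $D(c,x)\le d_1(c',x)$, with equality when $c'=\max(c,x)$. Hence $K(c,r)$ is the union of the balls of radius $r$ with centers $c'\ge c$.

Conversely, moving the center along shortest paths shows that a ball of radius at least $\beta$ is a union of balls of radius $\beta$. A monotone set containing the ball of radius $\beta$ around $c$ contains $K(c,\beta)$, because $d_1(c,\min(c,x))=D(c,x)$. □

The next two lemmas bound the boundaries of these sets. An index $i$ is *pivotal at $x$ for $U$* if $x\in U$, $x_i\ge1$ and $x-e_i\notin U$. The first lemma is a weighted form of the usual bound on the influence of a monotone function [1].

**Lemma 2** *Let $U$ be monotone, and let $\phi:\{0,\dots,n\}\to[0,\infty)$ satisfy $\phi(0)=\phi(n)=0$. For uniform $x\in S$,*

$$\mathbb E\sum_{i\text{ pivotal at }x}\phi(x_i)\le\frac12\left(\frac kn\sum_{v=0}^{n-1}\big(\phi(v)-\phi(v+1)\big)^2\right)^{1/2}.$$

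*Proof* Summation by parts along each axis turns the left side into $\mathbb E[1_U(x)Y]$, where $Y=\sum_i(\phi(x_i)-\phi(x_i+1))$. The terms of $Y$ are independent and centered. Finally, $\mathbb E[1_UY]\le\mathbb EY_+\le\frac12(\mathbb EY^2)^{1/2}$. □

The second lemma moves points towards their nearest centers, in the spirit of Kneser's study of parallel sets [12].

**Lemma 3** *Let $\mathcal C\subseteq S$ be nonempty and $g(x)=\min_{c\in\mathcal C}D(c,x)$. For an integer $r\ge1$, put $t_r=n\sqrt k/r$. Then*

$$\mu(g=r)\le\frac3n\min\{t_r^{2/3},\ t_r\}.$$

*Proof* Order $\mathcal C$, let $c(x)$ be the first minimizer, and put $\delta_i(x)=(c(x)_i-x_i)_+$. Raising $x_i$ by an integer $\ell\le\delta_i(x)$ lowers every $D(c,x)$ by at most $\ell$, and lowers $D(c(x),x)$ by exactly $\ell$. Thus this move preserves $c(x)$ and lowers both $g$ and $\delta_i$ by $\ell$. Define

$$a_j(r)=\sum_i\mu(g=r,\ \delta_i\ge j),\qquad\text{so that}\qquad\sum_{j\ge1}a_j(r)=r\,\mu(g=r).$$

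Suppose that $g(x)=r$ and $\delta_i(x)\ge j$, and take $\ell=\lceil j/2\rceil$. Then $i$ is pivotal at $x+\ell e_i$ for the monotone set $\{g\le r-\ell\}$. Moreover, $\ell\le x_i+\ell\le n-\ell$. Apply Lemma 2 with $\phi(v)=\min\{1,v/\ell,(n-v)/\ell\}$. Since $x\mapsto x+\ell e_i$ is injective,

$$a_j(r)\le\frac12\sqrt{\frac{2k}{n\ell}}\le\sqrt{\frac{k}{nj}}.\tag{3}$$

Now let $\theta>0$. For integers $0\le\ell\le\theta<j$, the same move gives $a_j(r)\le a_{j-\ell}(r-\ell)$. Hence

$$\sum_{j>\theta}a_j(r)\le r\,\mu(g=r-\ell).$$

There are more than $\theta$ choices of $\ell$, and the events on the right are disjoint. The left side is therefore at most $r/\theta$. Summing (3) over $j\le\theta$, we obtain

$$\mu(g=r)\le\frac2r\sqrt{\frac{k\theta}{n}}+\frac1\theta.$$

The choice $\theta=nt_r^{-2/3}$ gives $3t_r^{2/3}/n$. For $\theta=n$ the last term can be omitted, since $a_j(r)=0$ for $j>n$. This gives $2t_r/n$. □

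We now construct the hard functions. Fix constants $0<\kappa\le1/2$ and $s_0\ge64$. For the rest of this section, assume that $b\le k/\ln^2k$ and that $k$ is large in terms of $\kappa$ and $s_0$. All estimates are uniform in $n$ and $\beta$. Define

$$\rho_0=\max\left\{\frac{s_0}{\kappa\sqrt k},\ \Big(\frac{34}{\kappa t}\Big)^{2/3}\right\},\qquad J=\lceil8\rho_0^3\rceil,\qquad d=\lflo k/J\rfloor,$$

$$\sigma=\lceil n\min\{\rho_0,1/2\}\rceil,\qquad\rho=\sigma/n,\qquad s=\kappa\rho\sqrt d,\qquad M=\kappa\sqrt{\rho d}.$$

Note that $\rho\le2/3$ and $J\rho^3\ge\rho_0^3$. We also have

$$J=o(k),\qquad Jd\ge k/2,\qquad s\ge s_0,\qquad\frac M{\ln k}\to\infty,\qquad\frac{\sqrt s}{\rho}=\Omega(\min\{n,\Gamma\}).\tag{4}$$

To check (4), consider two cases.

1. If $\rho_0\le1/2$, then $J=1$, $d=k$ and $\rho\ge\rho_0$. Thus $s\ge s_0$ and $M^2=\kappa s\sqrt k$. If $\sigma=1$, then $\sqrt s/\rho\ge n$. Otherwise $\rho\le2\rho_0$, so $s/\rho^2\ge\kappa\sqrt k/(2\rho_0)=\Omega(\Gamma^2)$ by (2).
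2. If $\rho_0>1/2$, then $\rho\ge1/2$ and $J=O(t^{-2})=o(k)$. The quantities $s$, $M$ and $s/\rho^2$ are all $\Omega(t\sqrt k)$, and $t\sqrt k\ge\max\{\ln^2k,\Gamma^2\}$.

Divide the first $Jd$ terms of an input $x$ into blocks $x^1,\dots,x^J\in A^d$. Give the levels the weights

$$\nu(0)=1,\qquad\nu(v)=\lambda:=\frac{\kappa}{n\sqrt d}\quad(0<v<n-1),\qquad\nu(n-1)=\Lambda:=\frac{\kappa}{\sqrt{\rho d}}.$$

The weights $\lambda$ will make the function sensitive at every level, and the weight $\Lambda$ will make its balls large. They satisfy $d\lambda\sigma=s$, $d\rho\Lambda=M$ and $\lambda n\le\Lambda=o(1)$.

For $c,z\in A^d$, put

$$\nu(c)=\prod_i\nu(c_i),\qquad w_z(c)=e^{-D(c,z)/\sigma},\qquad H(z)=\sum_c\nu(c)w_z(c),\qquad p_z(c)=\frac{\nu(c)w_z(c)}{H(z)}.$$

Both $H$ and the distribution $p_z$ factor over the terms. We write $H(v)$ and $p_v$ for their one-dimensional factors. Then

$$1\le H(v)\le1+\lambda n+\Lambda e^{-(n-1-v)/\sigma}\le1.1.$$

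Since $\sum_{j\ge0}e^{-2j/\sigma}\le2\sigma$, a uniform $z\in A^d$ satisfies

$$\operatorname{Var}\ln H(z)\le d\,(2\lambda^2n^2+4\Lambda^2\rho)=6\kappa^2.\tag{5}$$

For $1\le j\le J$ and $c\in A^d$, let $X_{j,c}$ be independent exponential variables of rates $\nu(c)$. Set

$$G_j(z)=\max_c\ \ln\frac{w_z(c)}{X_{j,c}},\qquad G(x)=\sum_jG_j(x^j).$$

A minimum of independent exponential variables is exponential, and each attains it with probability proportional to its rate. Hence the maximizer in $G_j(z)$ has distribution $p_z$. Also, $G_j(z)-\ln H(z)$ is a *Gumbel variable*, that is, minus the logarithm of an exponential variable of rate one. Its variance is less than $2$.

Let $u_J$ be the median of a sum of $J$ independent Gumbel variables. Define

$$u=u_J+J\,\mathbb E_z\ln H(z),\qquad f_0(x)=1\iff G(x)\ge u.$$

The random function $f_0$ is close to a regular function, and also to a function on which each variable has little effect.

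**Lemma 4** *There are functions $f,\tilde f:S\to\{0,1\}$, determined by the variables $X_{j,c}$, with the following properties.*

1. *The function $f$ is always monotone and $\beta$-regular.*
2. *Each $X_{j,c}$ affects $\tilde f$ only on a fixed set of measure at most $k^{-10}$.*
3. *Both $\mathbb E\,\mu(f\ne f_0)$ and $\mathbb E\,\mu(\tilde f\ne f_0)$ are at most $k^{-3}$.*

*Proof* For a center $c=(c^1,\dots,c^J,0,\dots,0)\in S$, put $r_c=-\sigma(u+\sum_j\ln X_{j,c^j})$. Then $f_0^{-1}(1)=\bigcup_cK(c,r_c)$. Define $f$ by keeping only the sets with $r_c\ge\beta$. Lemma 1 gives the first property.

Let $x$ be uniform, and form the center $c^*$ from the maximizers for its blocks. If $f_0(x)=1$, then $r_{c^*}\ge D(c^*,x)$. So $f(x)\ne f_0(x)$ requires $D(c^*,x)<\beta$.

The $Jd$ pairs $(x_i,c_i^*)$ are independent. Each satisfies $c_i^*=n-1$ and $\sigma/2\le n-1-x_i\le\sigma$ with probability at least

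$$\frac\rho2\cdot\frac{\Lambda}{1.1e}\ge\frac{\rho\Lambda}6.$$

By Chernoff's bound, at least $JM/12$ pairs do so, except with probability $e^{-JM/48}\le k^{-3}$. When they do,

$$D(c^*,x)\ge\frac{\sigma JM}{24}\ge\frac{n\kappa\sqrt{kJ\rho^3}}{34}\ge\frac{n\kappa\sqrt k\,\rho_0^{3/2}}{34}\ge\beta.$$

Next, let $\bar p=\mathbb E_zp_z$. Define $\tilde f$ like $f_0$, but restrict the maximum in $G_j(z)$ to those $c$ with $p_z(c)\ge k^{10}\bar p(c)$. An empty maximum is $-\infty$. Markov's inequality gives the second property.

For a uniform block, the original maximizer is excluded with probability at most

$$k^5\,\mathbb E_z\sum_c\sqrt{p_z(c)\bar p(c)}=k^5(1-\delta)^d,$$

where, in terms of the one-dimensional factors,

$$\delta=\frac12\,\mathbb E_v\sum_{a\in A}\Big(\sqrt{p_v(a)}-\sqrt{\bar p(a)}\Big)^2\ge\frac12\operatorname{Var}_v\sqrt{p_v(n-1)}.$$

With probability at least $\rho/2$ we have $n-1-v\le\sigma/2$, and then $\sqrt{p_v(n-1)}\ge0.74\sqrt\Lambda$. With probability at least $1/3$ we have $n-1-v\ge\sigma$, and then $\sqrt{p_v(n-1)}\le0.61\sqrt\Lambda$. Hence $\delta\ge\rho\Lambda/C$. By (4),

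$$\mathbb E\,\mu(\tilde f\ne f_0)\le Jk^5e^{-M/C}\le k^{-3}.\qquad\square$$

To show that $f_0$ is sensitive, we use two classical results [18, Chapters III and VII]. Write $Q(Y,\tau)=\sup_a\mathbb P(|Y-a|\le\tau)$. The Kolmogorov–Rogozin inequality states that, for independent $Y_i$ and $0<\tau_0\le\tau$,

$$Q\Big(\sum_iY_i,\tau\Big)\le\frac{C\tau}{\tau_0}\Big(\sum_i\big(1-Q(Y_i,\tau_0)\big)\Big)^{-1/2}.\tag{6}$$

The local limit theorem concerns independent copies of a variable with bounded density and finite variance. It states that the densities of their standardized sums converge uniformly to the standard normal density.

We need the following consequence. Let $Y$ be the centered sum of $J$ independent variables, each minus the logarithm of a gamma variable of shape $1$ or $2$. Its density $\psi$ satisfies

$$\psi\le\frac C{\sqrt J}\ \text{ everywhere},\qquad\psi\ge\frac1{C\sqrt J}\ \text{ on }[-11\sqrt J,11\sqrt J].\tag{7}$$

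Indeed, one shape occurs at least $J/2$ times. The standardized sum of those terms has a density that is uniformly bounded above, and uniformly bounded below on each fixed interval. For many terms this follows from the local limit theorem. For few terms it holds because the densities are bounded, positive and continuous. The remaining centered sum lies in $[-2\sqrt J,2\sqrt J]$ with probability at least $1/2$, so convolution gives (7).

Choose a parameter $0<\gamma\le\sqrt{s_0}/8$ and put

$$q=\lceil\gamma\sigma/\sqrt s\rceil.\tag{8}$$

Then $q\le\lceil\sigma/8\rceil\le\min\{\sigma,(n+2)/4\}$. We call $z,z'\in A^d$ *far* if $|z_i-z_i'|\ge q$ for more than $d/10$ indices.

**Lemma 5** *Let $z,z'$ be far, let $\tau>0$, and put $L(c)=\ln(w_z(c)/w_{z'}(c))$. Under either $p_z$ or $p_{z'}$,*

$$Q(L,\tau)\le C(\tau/\gamma+s_0^{-1/2}).\tag{9}$$

*Moreover,*

$$Q\big(G_j(z)-G_j(z'),\tau\big)\le\tau+C(\tau/\gamma+s_0^{-1/2}).\tag{10}$$

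*Proof* Under either distribution, $L$ is the sum of the independent variables

$$L_i=\big((c_i-z_i')_+-(c_i-z_i)_+\big)/\sigma.$$

Take an index with $|z_i-z_i'|\ge q$, and let $v=\min\{z_i,z_i'\}$. If $c_i=0$, which has probability at least $1/1.1$, then $L_i=0$. If $v+q\le c_i<v+q+\sigma$, then $|L_i|\ge q/\sigma$.

This interval contains either $\sigma$ levels of weight $\lambda$, or the level $n-1$. Its weight is therefore at least $\lambda\sigma$. Since $q\le\sigma$, its probability is at least $\lambda\sigma e^{-2}/1.1\ge\lambda\sigma/9$. Thus, with $\tau_0=q/(3\sigma)$,

$$\sum_i\big(1-Q(L_i,\tau_0)\big)\ge s/90.$$

Apply (6) at scale $\max\{\tau,\tau_0\}$. Since $q\sqrt s/\sigma\ge\gamma$, we obtain (9).

For (10), fix $a\in\mathbb R$. Give each $c$ the score

$$\ln\big(\max\{w_z(c),e^aw_{z'}(c)\}/X_{j,c}\big).$$

The index $c^*$ with the largest score satisfies $\mathbb P(c^*=c)\le p_z(c)+p_{z'}(c)$. So (9) bounds the probability that $|L(c^*)-a|\le\tau$.

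The two largest scores are minus the logarithms of the two smallest values in a family of independent exponential variables. Given $c^*$, the difference of these values is exponential, is independent of the smallest value, and has a lower rate than it. Hence the two scores differ by at most $\tau$ with probability at most $1-e^{-\tau}\le\tau$.

Suppose that neither event occurs. If $L(c^*)>a+\tau$, then $G_j(z)$ is the largest score and $G_j(z')+a<G_j(z)-\tau$. The case $L(c^*)<a-\tau$ is symmetric. This proves (10). □

**Lemma 6** *Let $(x,y)$ be a random pair with both marginals uniform on $S$, independent of the variables $X_{j,c}$. Suppose that, with probability at least $1-1/k$, fewer than $\kappa J$ of the pairs $(x^j,y^j)$ fail to be far.*

1. *There are absolute constants $s_0\ge64$ and $\alpha_0>0$ such that, for $\kappa=1/2$ and $0<\gamma\le1$, we have $\mathbb P(f_0(x)\ne f_0(y))\ge\alpha_0\gamma$.*
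2. *If $\gamma=\kappa^{-2}$ and $s_0=64\gamma^2$, then $\mathbb P(f_0(x)\ne f_0(y))\ge1/2-C\kappa^{1/6}$.*

*Proof* For the first part, put $R_j=G_j(x^j)-G_j(y^j)$ and $R=\sum_jR_j$. Take $s_0$ large and $\tau=\alpha_1\gamma$, with a small absolute $\alpha_1$. Given $x,y$, every far block has $Q(R_j,\tau)\le1/2$ by (10).

If more than half of the blocks are far, then $Q(R,\alpha_2\tau\sqrt J)\le1/2$ for a small absolute $\alpha_2$. This follows from (6) when $\alpha_2\sqrt J\ge1$, and from a single far block otherwise. Writing $\theta=\alpha_1\alpha_2\gamma\le1$, we have

$$\mathbb P(|R|>\theta\sqrt J)\ge(1-1/k)/2.\tag{11}$$

We must show that this difference often crosses the fixed threshold $u$. In block $j$, let $c,c'$ be the maximizers for $x^j,y^j$, and record the triple $(c,c',X_{j,c'}/X_{j,c})$. Let $\mathcal F$ be generated by $x$, $y$ and these $J$ triples. It determines $R$, and the blocks are independent given $\mathcal F$.

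Given $\mathcal F$, the variable $X_{j,c}$ has a gamma distribution, of shape $1$ if $c=c'$ and of shape $2$ otherwise (compare [5]). To see this, write $X_{j,c}=v$. When $c\ne c'$, passing to $v$ and the ratio contributes a Jacobian factor $v$. The requirement that $c,c'$ are the maximizers restricts the ratio, and forces every other variable to exceed $v$ times a function of the ratio. The conditional density is therefore proportional to $e^{-Bv}$ or to $ve^{-Bv}$, where $B>0$ is determined by $\mathcal F$.

Consequently, (7) applies to $G(x)-\mathbb E[G(x)\mid\mathcal F]$, given $\mathcal F$. A median is within one standard deviation of the mean, so (5) gives $\mathbb E(G(x)-u)^2\le10J$. By Chebyshev's inequality and (11), with probability at least $1/3$ we have both

$$|R|>\theta\sqrt J\qquad\text{and}\qquad\big|\mathbb E[G(x)\mid\mathcal F]-u\big|\le10\sqrt J.$$

On this event, $f_0(x)\ne f_0(y)$ whenever $G(x)$ lies in the interval of length $\theta\sqrt J$ next to $u$, on the side given by the sign of $R$. By (7), this has conditional probability at least $\theta/C$. The first part follows.

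For the second part, condition on $x,y$ and consider a pair of blocks $z=x^j$, $z'=y^j$. The function $\ln(p_z/p_{z'})$ differs from $L$ by a constant. If the blocks are far, (9) with $\tau=1/\kappa$ gives

$$\sum_c\min\{p_z(c),p_{z'}(c)\}\le C\kappa+2e^{-1/\kappa}\le C\kappa.\tag{12}$$

For every pair of blocks, define $G_j'$ like $G_j(z)$, replacing $X_{j,c}$ by a fresh independent copy wherever $p_z(c)<p_{z'}(c)$. Define $G_j''$ like $G_j(z')$, making the replacement at all the other indices. These two variables are independent, and have the distributions of $G_j(z)$ and $G_j(z')$.

The difference $G_j(z)-G_j'$ has mean zero and bounded fourth moment. It vanishes unless one of its two maximizers is a replaced index. For far blocks this has probability at most $C\kappa$, by (12), so the second moment is at most $C\sqrt\kappa$. The same holds for $G_j(z')-G_j''$.

The expected number of pairs that are not far is at most $2\kappa J$. Summing over the conditionally independent blocks and using (5), we obtain

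$$G(x)-u=Y'+\Delta',\qquad G(y)-u=Y''+\Delta'',\qquad\mathbb E\Delta'^2+\mathbb E\Delta''^2\le C\sqrt\kappa\,J.$$

Here $Y'+u_J$ and $Y''+u_J$ are independent sums of $J$ independent Gumbel variables. Thus $Y'$ and $Y''$ have different signs with probability $1/2$.

A sign is changed only if the perturbation exceeds $\kappa^{1/6}\sqrt J$ in absolute value, or the unperturbed variable does not. By Chebyshev's inequality and (7), each of these events has probability at most $C\kappa^{1/6}$. □

## 3 Considerations about the first layer

A *threshold unit* outputs $1$ if an affine function of its input is nonnegative, and $0$ otherwise. We use the terminology of [6] for a feed-forward neural network (FFNN).

**Definition 3** An *initial threshold FFNN* has a first layer $Z:S\to\{0,1\}^m$ of threshold units, and its output is an arbitrary function of $Z(x)$. The number $m$ is its *base*. It is a *threshold FFNN* if all its units are threshold units.

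The nonempty fibers of $Z$ are its *cells*. Let $\operatorname{err}_Z(f)$ be the least error with which a function of $Z$ approximates $f$. Two further threshold layers attain this error, by computing a disjunctive normal form.

**Definition 4** A *cell pair* for $Z$ consists of a uniform $x\in S$ and a uniform point $y$ of the cell containing $x$. We put $\Phi_Z(f)=\mathbb P(f(x)\ne f(y))$.

Both points of a cell pair are uniform on $S$.

**Lemma 7** *For $f:S\to\{0,1\}$,*

$$\operatorname{err}_Z(f)\le\Phi_Z(f)\le2\operatorname{err}_Z(f)\big(1-\operatorname{err}_Z(f)\big).$$

*Proof* Let $a\le1/2$ be the proportion of the less frequent value of $f$ in the cell of $x$. Then $\operatorname{err}_Z(f)=\mathbb Ea$ and $\Phi_Z(f)=\mathbb E[2a(1-a)]$. Use $a\le2a(1-a)$ and concavity. □

The next lemma shows that the cells of a small layer are wide in many terms, whatever the directions of its hyperplanes.

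**Lemma 8** *Let $(x,y)$ be a cell pair for $m$ threshold units. Let $I$ be a set of indices, and let $q$ be an integer with $1\le q\le(n+2)/4$. Then*

$$\mathbb P\Big(\#\{i\in I:|x_i-y_i|\ge q\}\le|I|/10\Big)\le\exp\Big(\frac{4qm}n-\frac{|I|}4\Big).$$

*Proof* Fix $I'\subseteq I$ of size $\ell=\lceil0.9|I|\rceil$. Divide every cell into pieces by fixing all terms outside $I'$.

We may adjust the biases so that no grid point lies on a hyperplane. An arrangement of $m$ hyperplanes divides $\mathbb R^\ell$ into at most $N=\sum_{j\le\ell}\binom mj$ regions [15, Section 6.1]. There are therefore at most $Nn^{k-\ell}$ pieces.

Given $x$ and the piece $P(y)$ containing $y$, the point $y$ is uniform on that piece. Hence

$$\mathbb P\big(|x_i-y_i|<q\text{ for all }i\in I'\big)\le(2q-1)^\ell\,\mathbb E\frac1{|P(y)|}\le N\Big(\frac{2q-1}n\Big)^\ell.$$

For $\theta=2(2q-1)/n\le1$, we have $N\le\theta^{-\ell}(1+\theta)^m$. The probability is thus at most $2^{-\ell}e^{4qm/n}$. There are at most $e^{0.33|I|}$ choices of $I'$, and $0.9\ln2-0.33>1/4$. A union bound completes the proof. □

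A network may be chosen after the function is known. We therefore need one function that is hard for all first layers at once.

**Lemma 9** *Let $f_0$ be the random function of Section 2, with $k$ large. Let $m\le k^3$ and $0<\varepsilon<1/2$. Suppose that every fixed layer $Z$ of $m$ threshold units satisfies*

$$\mathbb E\,\Phi_Z(f_0)>2\varepsilon(1-\varepsilon)+6k^{-2}.\tag{13}$$

*Then some monotone $\beta$-regular $f$ has $\operatorname{err}_Z(f)>\varepsilon$ for all such layers.*

*Proof* Take $f$ and $\tilde f$ from Lemma 4. We first derive a concentration bound of the type studied in [4].

Finner's inequality [3] concerns nonnegative functions $Y_a$ of independent variables and weights $0\le\omega_a\le1$. Suppose that, for each variable, the functions depending on it have total weight at most one. Then

$$\mathbb E\prod_aY_a^{\omega_a}\le\prod_a(\mathbb EY_a)^{\omega_a}.$$

For fixed $Z$, the variable $\Phi=\Phi_Z(\tilde f)$ is a weighted average of indicators, one for each possible cell pair. Each $X_{j,c}$ affects pairs of total probability at most $\zeta=2k^{-10}$. Apply Finner's inequality with the pair probabilities divided by $\zeta$ as weights, omitting constant indicators. Together with Hoeffding's lemma, it gives

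$$\mathbb E\exp\big(\theta(\mathbb E\Phi-\Phi)/\zeta\big)\le\exp\big(\theta^2/(8\zeta)\big).$$

Taking $\theta=4k^{-2}$, we obtain

$$\mathbb P(\Phi\le\mathbb E\Phi-k^{-2})\le e^{-k^6}.\tag{14}$$

Halfspaces have VC dimension $k+1$. By Haussler's bound [9], there is a family of at most $e(k+2)(2ek^5)^{k+1}$ halfspaces that approximates every halfspace within $\mu$-measure $k^{-5}$. This family yields $\exp(O(k^4\ln k))$ layers of $m$ units. Every layer agrees with one of them outside a set of measure $k^{-2}$.

By (14), Lemma 4 and Markov's inequality, some outcome has $\mu(f\ne\tilde f)\le k^{-2}$ and satisfies

$$\Phi_Z(\tilde f)\ge\mathbb E\,\Phi_Z(f_0)-2k^{-2}>2\varepsilon(1-\varepsilon)+4k^{-2}$$

for all layers formed from the family. Fix this outcome.

If any layer approximated $f$ within error $\varepsilon$, a layer from the family would approximate $\tilde f$ within error $\varepsilon+2k^{-2}$. Lemma 7 would then give $\Phi_Z(\tilde f)\le2\varepsilon(1-\varepsilon)+4k^{-2}$, a contradiction. □

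## 4 Results

We begin with the lower bound. Recall that $b=\beta/n$ and that $\Gamma$ is given by (1).

**Theorem 1** *For every $0<\varepsilon_1<1/2$ there are $\alpha>0$ and $k_0$ with the following property. Let $k\ge k_0$, $n\ge2$, $0\le b\le k/\ln^2k$ and $1/k\le\varepsilon\le\varepsilon_1$. There is a monotone $\beta$-regular function $f$ such that every initial threshold FFNN approximating $f$ within error $\varepsilon$ has base*

$$m>\alpha k\min\{n,\Gamma/\varepsilon\}.$$

*Proof* Let $\varepsilon_0=\alpha_0/3$, with $\alpha_0$ from Lemma 6. We choose the parameters of the construction according to the error.

1. If $\varepsilon\le\varepsilon_0$, use the first part of Lemma 6 with $\gamma=\varepsilon/\varepsilon_0$. Its lower bound is $3\varepsilon$.
2. If $\varepsilon>\varepsilon_0$, use the second part. Fix $\kappa$ so small that its lower bound exceeds $2\varepsilon_1(1-\varepsilon_1)$.

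For large $k$, the lower bound exceeds the right side of (13) in both cases. Also $\gamma=O(\varepsilon)$, where constants may now depend on $\varepsilon_1$. By (4) and (8),

$$\frac nq\ge\frac12\min\Big\{n,\frac{\sqrt s}{\rho\gamma}\Big\}=\Omega\big(\min\{n,\Gamma/\varepsilon\}\big).$$

We can therefore choose $\alpha$ so that $m=\lfloor\alpha k\min\{n,\Gamma/\varepsilon\}\rfloor$ satisfies

$$m\le\frac{\kappa kn}{64q}\qquad\text{and}\qquad m\le k^3.$$

Let $(x,y)$ be a cell pair for a fixed layer of $m$ units. Suppose that at least $\kappa J$ pairs of blocks are not far. Their indices form a set $I$ with $|I|\ge\kappa k/2$, and at most a tenth of these indices have $|x_i-y_i|\ge q$. By Lemma 8 and a union bound over sets of blocks, this has probability at most

$$2^J\exp(\kappa k/16-\kappa k/8)\le1/k,$$

because $J=o(k)$.

Lemma 6 now gives (13), and Lemma 9 provides $f$. Smaller layers are covered by adding constant units. □

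The bound extends to other activation functions implemented with finite precision, through the simulation used in [6].

**Theorem 2** *Let $f$, $\alpha$ and $\varepsilon$ be as in Theorem 1. Suppose that an FFNN approximates $f$ within error $\varepsilon$, and that each of its first layer units applies a monotone activation with at most $V\ge2$ values to an affine function. Then its base satisfies*

$$m>\frac{\alpha k}{V-1}\min\{n,\Gamma/\varepsilon\}.$$

*Proof* On $S$, the output of each unit is determined by $V-1$ threshold units with the same weights. Replace every unit in this way and apply Theorem 1. □

The next theorem matches Theorem 1. It has no restriction on the radius or the dimension.

**Theorem 3** *For all $k\ge1$, $n\ge2$, $\beta\ge0$ and $0<\varepsilon<1/2$, there is a layer $Z$ of at most*

$$k\min\{n-1,\ C\Gamma/\varepsilon\}$$

*threshold units, each reading one input term, with the following property. Every monotone $\beta$-regular function is approximated within error $\varepsilon$ by a threshold FFNN whose first layer is $Z$.*

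*Proof* For an integer $r\ge1$, let $T$ consist of the numbers

$$\lceil n(j/r)^3\rceil\quad\text{and}\quad n-\lceil n(j/r)^3\rceil,\qquad0\le j\le r.$$

The layer tests $x_i\ge v$ for every $i$ and every $v\in T\setminus\{0,n\}$. It has at most $k\min\{n-1,2(r-1)\}$ units, and its cells are boxes.

Write an integer $v\in[0,n]$ as $n\theta^3$, and take $j=\lfloor r\theta\rfloor$. Then

$$0\le v-\lceil n(j/r)^3\rceil\le3n\theta^2/r.$$

Thus two points in a cell differ by at most $3n/r$ in each term. By the symmetry of $T$, we also have

$$\operatorname{dist}(v,T)\le\phi(v):=\frac{3n}r\Big(\frac{\min\{v,n-v\}}n\Big)^{2/3}.$$

This weight satisfies

$$\sum_{v=0}^{n-1}\big(\phi(v)-\phi(v+1)\big)^2\le\int_0^n\phi'(v)^2\,dv\le\frac{20n}{r^2}.\tag{15}$$

Let $U=f^{-1}(1)$ be monotone and $\beta$-regular. We may assume that it is nonempty. By Lemma 1, $U=\{g\le\beta\}$ for a function $g$ as in Lemma 3.

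Take a cell pair $(x,y)$. If $x\notin U$, let $h$ be the number of indices $i$ for which replacing $x_i$ by $y_i$ gives a point of $U$. If $x\in U$, put $h=0$.

First we bound $\mathbb Eh$. Fix $i$ and the other terms of $x$. On the resulting line, $U$ has the form $\{x_i\ge v\}$ with $0\le v\le n$. The line contributes nothing if $v\in T$. Otherwise, let $v_-<v<v_+$ be the neighboring elements of $T$. Then

$$\mathbb P(x_i<v\le y_i)=\frac{(v-v_-)(v_+-v)}{n(v_+-v_-)}\le\frac{\phi(v)}n.$$

The last expression is the contribution of this line to the left side of Lemma 2. Using (15), we get

$$\mathbb Eh\le3\sqrt k/r.\tag{16}$$

Next, $h>0$ implies $\beta<g(x)\le\beta+3n/r$. Apply Lemma 3 to each of these at most $3n/r$ integer values. Since also $\mathbb P(h>0)\le\mathbb Eh$,

$$\mathbb P(h>0)\le\frac9r\min\{\sqrt k,\ t^{2/3},\ t\}.\tag{17}$$

We now use Talagrand's inequality [20]. For $B\subseteq\{0,1\}^k$, let $h_B(\omega)$ count the neighbors of $\omega$ outside $B$ if $\omega\in B$, and let it be zero otherwise. For uniform $\omega$, the inequality states that

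$$\mathbb P(B)\big(1-\mathbb P(B)\big)\le C\,\mathbb E\sqrt{h_B}.$$

Given $x,y$, let $z(\omega)$ take its $i$-th term from $x$ if $\omega_i=0$, and from $y$ otherwise. Put $B=\{\omega:z(\omega)\notin U\}$, and let $\bar\omega$ be the complement of $\omega$. Because the cells are boxes, $(z(\omega),z(\bar\omega))$ is again a cell pair. In particular, $h_B(\omega)$ has the distribution of $h$.

Given $x,y$, the probability that exactly one of $\omega,\bar\omega$ lies in $B$ is at most $4\mathbb P(B)(1-\mathbb P(B))$. Averaging over $x,y$, and using Lemma 7, the Cauchy–Schwarz inequality, (16), (17) and (2), we obtain

$$\operatorname{err}_Z(f)\le\Phi_Z(f)\le C\,\mathbb E\sqrt h\le C\sqrt{\mathbb P(h>0)\,\mathbb Eh}\le\frac{C\Gamma}r.$$

Take $r=\lceil C\Gamma/\varepsilon\rceil$. □

Finally we turn to the continuous cube, where error is measured by volume. Here a short argument gives an explicit constant. It uses the squared sine distribution, whose stability under shifts was exploited by Raz [19] and by Kindler et al. [11].

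**Theorem 4** *Divide each axis of $[0,1]^k$ into $r$ consecutive intervals of lengths*

$$\ell_j=\frac2{r+1}\sin^2\frac{\pi j}{r+1},\qquad1\le j\le r.$$

*For every monotone $f:[0,1]^k\to\{0,1\}$, the boxes on which $f$ is not constant have total volume at most $\pi\sqrt k/(r+1)$. Consequently, for $0<\varepsilon<1/2$, a threshold FFNN with base at most $\pi k^{3/2}/(2\varepsilon)$ approximates $f$ within error $\varepsilon$.*

*Conversely, for $k$, $\varepsilon$ and $\alpha$ as in Theorem 1, some monotone function on $[0,1]^k$ requires base greater than $\alpha k^{3/2}/\varepsilon$ in every initial threshold FFNN that approximates it within error $\varepsilon$.*

*Proof* Put $\ell_j=0$ for all other integers $j$. We have $\sum_j\ell_j=1$ and $\sum_j\sqrt{\ell_j\ell_{j+1}}=\cos(\pi/(r+1))$. Define two distributions on $\mathbb Z^k$ by

$$P(a)=\prod_i\ell_{a_i},\qquad P'(a)=P\big(a+(1,\dots,1)\big).$$

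Let $\mathcal B$ index the boxes on which $f$ takes the value $1$ somewhere. For $a\in\mathcal B$, the box $a+(1,\dots,1)$, if it exists, has $f=1$ throughout. So the boxes on which $f$ is not constant have volume at most $P(\mathcal B)-P'(\mathcal B)$. By the Cauchy–Schwarz inequality, this is at most

$$\frac12\sum_a|P(a)-P'(a)|\le\sqrt{1-\cos^{2k}\frac\pi{r+1}}\le\frac{\pi\sqrt k}{r+1}.$$

Choosing the more frequent value in each box errs on at most half of this volume. The layer has $k(r-1)$ units, and we take $r+1=\lceil\pi\sqrt k/(2\varepsilon)\rceil$.

For the converse, take $f$ from Theorem 1 with $\beta=0$ and $n\ge\sqrt k/\varepsilon$. Put $F(z)=f(\lfloor nz\rfloor)$, replacing any term $n$ by $n-1$. Suppose that a network approximates $F$ within error $\varepsilon$. By averaging over $\omega\in[0,1)^k$, it has error at most $\varepsilon$ on some grid $(S+\omega)/n$. An affine change of its first layer then approximates $f$ with the same base. □

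As an example, we show why the intervals are unequal. Divide each axis into $r\ge k$ equal intervals, and let $f(z)=1$ exactly when every $z_i\ge1/(2r)$. The boxes with exactly one term in the lowest interval have total volume

$$\frac kr\Big(1-\frac1r\Big)^{k-1}\ge\frac k{er}.$$

The function splits each of them in half. Every network with this first layer therefore has error at least $k/(2er)$. With the same number of units, Theorem 4 guarantees error $O(\sqrt k/r)$.

## 5 Conclusions

Theorems 1 and 3 determine the base for monotone $\beta$-regular classification up to a constant factor, jointly in the dimension, the number of levels, the radius and the error. Monotonicity and regularity reduce the number of intensity levels that the first layer must resolve to the order of $\min\{n,\Gamma/\varepsilon\}$. In the worst case it needs that many units per input term.

The result depends on the following assumptions.

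1. Error is measured under the uniform distribution, and later layers see the input only through the first layer.
2. The first layer has threshold units, or finite precision as in Theorem 2. Some such assumption is necessary on a finite grid, since one exact real number can encode the whole input.
3. The lower bound requires large $k$, $b\le k/\ln^2k$ and $1/k\le\varepsilon\le\varepsilon_1<1/2$.
4. Only the first layer is counted. The second layer in the upper bounds may be exponentially large.

The following questions remain open.

- Does the same formula hold for $k/\ln^2k<b\le\delta k$, for some constant $\delta>0$? Near the upper end of this range, our blocks are too small for the concentration argument.
- Is there an explicit monotone function on $[0,1]^k$ that requires a base of order $k^{3/2}$ at fixed error?
- Do oblique hyperplanes improve the leading constant achieved by units that read a single term?
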